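\documentclass[a4paper]{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Seg}{Seg}
\DeclareMathOperator{\Orth}{Orth}

\title{Complexity of the Lasso under the Best Normalization of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A lasso solution with $p$ predictors can have $(3^p+1)/2$ segments and can intersect $2^{p-1}$ open orthants. We determine how far these numbers can be lowered by rescaling the predictors before the response is seen. We prove that every design of full rank has a normalization under which the solution has at most $2^{p+O(\sqrt p)}$ segments, for all responses at once. We construct a design for which every normalization leaves a response with at least $2^{p-2\sqrt p-1}$ segments. Thus, the best normalization lowers the base of the exponential from $3$ to exactly $2$. For the number of orthants the drop is from exponential to linear: the optimal value lies between $\lceil p/2\rceil$ and $p$. Finally, using Brouwer's fixed point theorem, we show that the total complexity remains exponential even if the normalization is allowed to depend continuously on the response.
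\end{abstract}

\maketitle

\section{Introduction}

We study how much of the complexity of the lasso is due to the units in which the predictors are measured. The answer is that a part of it which is exponentially large can always be removed by a change of units, and that another exponentially large part may survive every such change. The first statement reduces to counting increasing subsequences of a random permutation. The second rests on a geometric construction of nearly collinear groups of predictors.

The lasso of Tibshirani \cite{Tib} minimizes the residual sum of squares with an $\ell_1$ penalty. As the penalty varies, its solution traces a polygonal chain in $\mathbb R^p$. The homotopy and LARS algorithms \cite{OPT, EHJT} compute this chain one segment at a time. Mairal and Yu \cite{MY} proved that the largest possible number of segments is $(3^p+1)/2$, and their chain intersects $2^{p-1}$ open orthants. Such a chain can be produced by data of polynomial bit length \cite{Sh}. On the other hand, for a fixed response, a random perturbation of the whole design makes the complexity polynomial with high probability \cite{LS}.

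The predictors in the example of \cite{MY} have very different variances. Dragovi\'c and Gaji\'c \cite{DG} observed that normalizing all variances to $1$ lowers the complexity. They gave an upper bound $h_{p,2}$ for the number of orthants, and an upper bound $\hat N(p)$ for the number of segments. Their formulas give
$$
h_{p,2}=(1-o(1))\,2^{p-1},\qquad \hat N(p)=(1-o(1))\,\frac{3^p}{2}.
$$
Their observation leads to a more basic question. Can any normalization change the rate of growth of the complexity, and what does the best one achieve?

By a \emph{normalization} we mean a division of the predictors by positive numbers $w_1,\dots,w_p$. These may depend on the design in an arbitrary way, but not on the response. Let $K$ be the Gram matrix of the predictors, and let $b$ be the vector of their scalar products with the response. Denote by $\Seg(K,w,b)$ the number of segments of the lasso solution, and by $\Orth(K,w,b)$ the number of open orthants of $\mathbb R^p$ that it intersects. The worst-case complexities under the best normalization are
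$$
\Seg_*(p)=\max_K\min_w\max_b\Seg(K,w,b),\qquad
\Orth_*(p)=\max_K\min_w\max_b\Orth(K,w,b),
$$
where $K$ ranges over the positive definite $p\times p$ matrices. Our main results are
\begin{equation}\label{eq:main}
2^{\,p-2\sqrt p-1}\le \Seg_*(p)\le 3p^3e^{\sqrt{2p}}\,2^p,
\qquad\quad
\lceil p/2\rceil\le \Orth_*(p)\le p.
\end{equation}
In particular, $\Seg_*(p)^{1/p}\to2$. We also prove that there is a design on which every rule that chooses $w$ as a continuous function of the response gives at least $2^{\lfloor p/2\rfloor-1}$ segments for some response.

The weights that give the upper bounds are very unequal, and a change of weights changes the estimator. We do not propose them as a statistical procedure, and we do not determine the sharp bound for unit variances, asked for in \cite{DG}. The lower bounds apply to all weights, including the customary ones.

Several ingredients come from earlier work. Counting the sign words separately on each coordinate subspace is the approach of \cite{DG}. In the theory of linear complementarity, $w$ plays the role of the covering vector of Lemke's method. Murty \cite{Mu} and Fathi \cite{Fa} gave exponential examples for complementary pivoting with a covering vector fixed in advance. Pang and Chandrasekaran \cite{PC} found classes of matrices for which a well-chosen covering vector gives short paths for all right-hand sides. Covering vectors formed by powers of a small number appear in the average-case analyses \cite{AM, To}. Here the matrix is arbitrary, the weights are chosen after the matrix, and the response is chosen after the weights. We also use the order shattering of Anstee, R\'onyai and Sali \cite{ARS}.

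The paper is organized as follows. In Section \ref{sec:geom} we introduce lacunary normalizations, one for each ordering of the predictors, and study the tree of sign words of a solution. In Section \ref{sec:max} we choose the ordering greedily and prove the bounds for orthants, see Theorem \ref{thm:orth} and Proposition \ref{prop:orthlow}. Section \ref{sec:comb} contains two combinatorial lemmas. In Section \ref{sec:total} we choose the ordering at random and prove the upper bound for segments, Theorem \ref{thm:upper}. The lower bounds for segments, Theorems \ref{thm:lower} and \ref{thm:cont}, are proved in Section \ref{sec:lower}.

\section{Normalizations and the geometry of lasso solutions}\label{sec:geom}

\subsection{Basic notions}

Let $X$ be a design matrix with $p$ linearly independent columns, let $Y$ be a response, and put $K=X^TX$, $b=X^TY$. Every positive definite $K$ and every $b\in\mathbb R^p$ arise in this way. Divide the $j$-th predictor by $w_j>0$, solve the lasso, and express the coefficients in the original units. The result is the unique minimizer $\beta(\lambda)$ of
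$$
\frac12\langle K\beta,\beta\rangle-\langle b,\beta\rangle+\lambda\sum_{j=1}^pw_j|\beta_j|,\qquad\lambda>0.
$$
The normalization of \cite{DG} is $w_j=\sqrt{K_{jj}}$. As in \cite{MY, DG}, segments are counted by their sign vectors: $\Seg(K,w,b)$ is the number of vectors, including zero, that $\sign\beta(\lambda)$ takes on an interval of positive length. Multiplying $w$ by a positive number changes neither $\Seg$ nor $\Orth$.

A vector $\beta$ is the minimizer if and only if $z=b-K\beta$ satisfies
\begin{equation}\label{eq:kkt}
|z_j|\le\lambda w_j\ \text{ for all } j,\qquad z_j=\lambda w_j\sign\beta_j\ \text{ if }\beta_j\ne0.
\end{equation}
We write $H=K^{-1}$ and $\hat\beta=Hb$, so that $\beta=\hat\beta-Hz$. If $\beta(\lambda)$ has support $A$ and signs $\sigma\in\{\pm1\}^A$, then
\begin{equation}\label{eq:ray}
\beta_A(\lambda)=H^Ab_A-\lambda H^A(w_j\sigma_j)_{j\in A},\qquad H^A=(K_{AA})^{-1}.
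\end{equation}
If in addition $|z_j|<\lambda w_j$ for all $j\notin A$, then the same formula and the same sign vector are valid for all nearby $\lambda$.

\subsection{Lacunary normalizations}

Fix $K$. For a nonempty set $A$ of predictors and $j,k\in A$, put
$$
G^A_{jk}=\frac{H^A_{jk}}{\sqrt{H^A_{jj}H^A_{kk}}},\qquad \omega^A_j=w_j\sqrt{H^A_{jj}}.
$$
For $j\ne k$, the number $-G^A_{jk}\in(-1,1)$ is the partial correlation of $j$ and $k$ given the rest of $A$. Choose $\mu\in(0,1)$ so that, for all $A$ and $j\ne k$,
$$
G^A_{jk}=0\quad\text{or}\quad \mu\le|G^A_{jk}|\le1-\mu,
$$
and put $\eta=\mu^2/10$. Then, for every $g\ge\mu$,
\begin{equation}\label{eq:gap}
\frac{g-\eta}{g+\eta}\ge1-\frac\mu5>1-\mu+2\eta\ge\frac{1-\mu+\eta}{1-\eta}.
\end{equation}

\begin{lem}\label{lem:lac}
Number the predictors $1,\dots,p$ in any order, and put $w_j=\varepsilon^{\,2pj^2+j}$. If $\varepsilon>0$ is small enough, depending only on $K$, then for every $A$ the numbers $\omega=\omega^A$ have the following properties.
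\begin{itemize}
\item[(a)] $\sum_{l\in A,\,l>k}\omega_l\le\eta\,\omega_k$ for all $k\in A$.
\item[(b)] If $(i,l)\ne(i',l')$ are pairs in $A$ with $i\ne l$ and $i'\ne l'$, then the quotient of $\omega_i/\omega_l$ by $\omega_{i'}/\omega_{l'}$ lies outside $[\eta,1/\eta]$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is clear. The quotient in (b) is a positive constant times $\varepsilon$ to the power
$$
2p(i^2-l^2-i'^2+l'^2)+(i-l-i'+l').
$$
The second bracket is smaller than $2p$ in absolute value. So, if the exponent vanishes, both brackets vanish. Then $i-l=i'-l'\ne0$ and $i+l=i'+l'$, and the pairs coincide.
\end{proof}

\begin{dfn}
The vector $w$ from Lemma \ref{lem:lac} is called a \emph{lacunary normalization} associated with the given ordering.
\end{dfn}

\begin{remark}\label{rem:bits}
If $K$ is rational, then by Cramer's rule the numbers $H^A_{jj}$ and $(G^A_{jk})^2$ are rational, with bit length polynomial in that of $K$. Hence $\mu$ and $\varepsilon$ can be chosen from the size of the input alone, with polynomial bit length.
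\end{remark}

\subsection{The tree of sign words}\label{sec:tree}

Fix a lacunary normalization, a vector $b$, and a nonempty set $A$. Renumber $A$ as $1,\dots,n$, keeping the order, and drop the superscript $A$ from $G$ and $\omega$. Let $\mathcal S_A\subseteq\{\pm1\}^n$ be the set of sign words of all the points $\beta(\lambda)$ with support $A$. Put
$$
\tau=\frac1\lambda,\qquad v_j=\frac{(H^Ab_A)_j}{\sqrt{H^A_{jj}}},\qquad \ell_j(\sigma)=\sum_{k<j}G_{jk}\omega_k\sigma_k.
$$
By \eqref{eq:ray}, the sign of $\beta_j(\lambda)$ is the sign of $\tau v_j-\sum_kG_{jk}\omega_k\sigma_k$. Since $G_{jj}=1$, Lemma \ref{lem:lac}(a) shows that for each $\sigma\in\mathcal S_A$ there is $\tau>0$ such that
\begin{equation}\label{eq:tri}
\sigma_j\big(\tau v_j-\ell_j(\sigma)\big)\ge(1-\eta)\,\omega_j,\qquad j=1,\dots,n.
\end{equation}
The $j$-th inequality involves only $\sigma_1,\dots,\sigma_j$. For a word $\varphi$ of length at most $n$, let $I(\varphi)$ be the set of $\tau>0$ for which \eqref{eq:tri} holds at all the positions of $\varphi$. This set is an interval. Distinct words of the same length have disjoint intervals, as one sees at the first position where they differ.

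\begin{dfn}
A word $\varphi$ of length $j-1$ is a \emph{fork of level $j$} if both $(\varphi,+1)$ and $(\varphi,-1)$ are prefixes of words from $\mathcal S_A$. The set of forks of level $j$ is denoted by $\mathcal F_j$.
\end{dfn}

Counting the leaves in the tree of prefixes, we get
\begin{equation}\label{eq:leaves}
|\mathcal S_A|\le1+\sum_{j=1}^n|\mathcal F_j|.
\end{equation}

\begin{lem}\label{lem:fork}
\begin{itemize}
\item[(a)] If $\varphi\in\mathcal F_j$, then $v_j\ne0$, and the time $t(\varphi)=\ell_j(\varphi)/v_j$ belongs to $I(\varphi)$. In particular, $t(\varphi)>0$.
\item[(b)] Suppose that $\varphi,\varphi'\in\mathcal F_j$ first differ at position $k$. Then their common prefix $\psi$ of length $k-1$ is a fork, $t(\psi)$ lies strictly between $t(\varphi)$ and $t(\varphi')$, and
\begin{equation}\label{eq:speed}
\frac{|v_j|}{|v_k|}\le\frac{|G_{jk}|+\eta}{1-\eta}.
\end{equation}
\end{itemize}
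\end{lem}

\begin{proof}
(a) By \eqref{eq:tri}, the function $\tau v_j-\ell_j(\varphi)$ takes both signs on the interval $I(\varphi)$.

(b) Clearly $\psi\in\mathcal F_k$. By (a), the numbers $t(\varphi)v_k-\ell_k(\psi)$ and $t(\varphi')v_k-\ell_k(\psi)$ have opposite signs and absolute values at least $(1-\eta)\omega_k$. This gives the position of $t(\psi)$, and also
$$
|v_k|\,|t(\varphi)-t(\varphi')|\ge2(1-\eta)\omega_k.
$$
On the other hand, by Lemma \ref{lem:lac}(a),
$$
|v_j|\,|t(\varphi)-t(\varphi')|=|\ell_j(\varphi)-\ell_j(\varphi')|\le2(|G_{jk}|+\eta)\omega_k.
$$
Dividing, we get \eqref{eq:speed}.
\end{proof}

\section{Complexity in the maximal dimension}\label{sec:max}

In this section $A$ is the set of all $p$ predictors, so that $|\mathcal S_A|=\Orth(K,w,b)$. We order the predictors greedily. The first one is arbitrary. When $1,\dots,k-1$ have been chosen, the $k$-th one is a remaining predictor $j$ for which the vector
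$$
(|G_{j1}|,\dots,|G_{j,k-1}|)
$$
is lexicographically smallest.

\begin{thm}\label{thm:orth}
Let $K$ be positive definite, and let $w$ be a lacunary normalization associated with the greedy ordering. Then, for every response, the lasso solution intersects at most $p$ open orthants. For rational $K$, such a $w$ can be computed in polynomial time.
\end{thm}

\begin{proof}
Since $\ell_1=0$, Lemma \ref{lem:fork}(a) shows that $\mathcal F_1$ is empty. By \eqref{eq:leaves}, it is enough to prove that $|\mathcal F_j|\le1$ for all $j$.

Suppose that $\varphi\ne\varphi'$ belong to $\mathcal F_j$. Their times $t,t'$ are positive and distinct, by Lemma \ref{lem:fork}. Thus $\ell_j$ is not identically zero, and there is a first index $f<j$ with $g=|G_{jf}|\ne0$. As $g\ge\mu>\eta$, the term with index $f$ determines the sign of $\ell_j$. Both $\ell_j(\varphi)$ and $\ell_j(\varphi')$ have the sign of $v_j$, so $\varphi_f=\varphi'_f$. Since $t\ne t'$, the two words differ at some position strictly between $f$ and $j$. Let $k$ be the first such position.

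Predictor $j$ was available when $k$ was chosen. Hence
$$
G_{ki}=0\ \text{ for } i<f,\qquad |G_{kf}|\le g.
$$
So neither $\ell_k$ nor $\ell_j$ depends on the positions before $f$, and $\ell_k(\varphi)=\ell_k(\varphi')$. Denote this common value by $\ell$. By Lemma \ref{lem:fork}(a), the numbers $tv_k-\ell$ and $t'v_k-\ell$ have opposite signs and absolute values at least $(1-\eta)\omega_k$. Also, $|v_j||t-t'|\le2(|G_{jk}|+\eta)\omega_k$. Therefore $v_k\neq0$ and
$$
\frac{|v_j|}{|v_k|}\le\frac{1-\mu+\eta}{1-\eta}.
$$
Moreover, $\ell/v_k$ lies between $t$ and $t'$. Hence
$$
|v_k|\min(t,t')\le|\ell|\le(g+\eta)\omega_f,\qquad\text{while}\qquad |v_j|\min(t,t')\ge(g-\eta)\omega_f.
$$
Thus $|v_j|/|v_k|\ge(g-\eta)/(g+\eta)$, which contradicts \eqref{eq:gap}.

The greedy ordering is found by comparing the rational numbers $G_{jk}^2$. Together with Remark \ref{rem:bits}, this proves the last statement.
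\end{proof}

The linear order of growth cannot be improved.

\begin{prop}\label{prop:orthlow}
Let $K^{-1}=\mathbf 1\mathbf 1^T+\frac12\mathrm{Id}$, where $\mathbf 1=(1,\dots,1)^T$. For every normalization there is a response whose lasso solution intersects at least $\lceil p/2\rceil$ open orthants.
\end{prop}

\begin{proof}
We may assume that $w_1\ge\dots\ge w_p$. For $p/2<k\le p$, let $\sigma$ have $+1$ at the first $k$ positions and $-1$ elsewhere. Then $s_k=\sum_iw_i\sigma_i\ge w_k$. Take $\hat\beta_j=L^{1-2j}$ and $\lambda=L^{-2k}$. Formula \eqref{eq:ray} gives
$$
\beta_j/\lambda=L^{2(k-j)+1}-s_k-\tfrac12w_j\sigma_j.
$$
For large $L$ this is positive if $j\le k$. It is negative if $j>k$, because then $s_k-w_j/2>0$. So \eqref{eq:kkt} holds, and each of the $\lceil p/2\rceil$ values of $k$ gives an orthant.
\end{proof}

For $p=2$ and $p=3$, the lower bound equals $1$ and $2$. These are the numbers of orthants found in \cite{DG} for unit variances.

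\section{Combinatorics of binary words and signed sums}\label{sec:comb}

\begin{dfn}[see \cite{ARS}]
A family $\mathcal F\subseteq\{\pm1\}^r$ \emph{order-shatters} a set $\{k_1<\dots<k_m\}$ if it contains words $\varphi^s$, $s\in\{\pm1\}^m$, with the following property: if $s$ and $s'$ first differ at position $i$, then $\varphi^s$ and $\varphi^{s'}$ first differ at position $k_i$.
\end{dfn}

Subsets of an order-shattered set are order-shattered. The next lemma is from \cite{ARS}, and we include its short proof.

\begin{lem}\label{lem:shatter}
A family $\mathcal F\subseteq\{\pm1\}^r$ order-shatters at least $|\mathcal F|$ sets.
\end{lem}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $\mathcal F'$ be the set of prefixes of length $r-1$ of the words from $\mathcal F$. Let $\mathcal F''$ consist of those prefixes that have both extensions in $\mathcal F$. Then $|\mathcal F|=|\mathcal F'|+|\mathcal F''|$. If $\mathcal F'$ order-shatters $S$, then so does $\mathcal F$. If $\mathcal F''$ order-shatters $S$, then $\mathcal F$ order-shatters $S\cup\{r\}$.
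\end{proof}

The second lemma says that two Cantor-like sets can interlace many times only if they have many scales in common.

\begin{lem}\label{lem:alt}
Let $(\alpha_i)$ and $(\gamma_l)$ be finite sequences of positive numbers, with $m$ terms in total. Suppose that each term is at least ten times the sum of the later terms of its sequence. Let $r$ be the number of pairs $(i,l)$ with $1/2<\alpha_i/\gamma_l<2$. Let $P$ and $Q$ be translates of the sets $\{\sum\pm\alpha_i\}$ and $\{\sum\pm\gamma_l\}$. Then a strictly increasing sequence whose terms are taken alternately from $P$ and $Q$ has at most $2^r(2m+2)$ terms.
\end{lem}

\begin{proof}
We use induction on $m$. For $m=0$ both sets are points. Otherwise, by symmetry, assume that $\alpha_1\ge\gamma_1$, where $\gamma_1=0$ if the second sequence is empty. According to the sign in front of $\alpha_1$, the set $P$ splits into $P_-$ and $P_+$, separated by a gap of length at least $1.8\,\alpha_1$. The given sequence splits into an initial part, alternating between $P_-$ and $Q$, and a final part, alternating between $P_+$ and $Q$.

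If $\gamma_1>\alpha_1/2$, then deleting $\alpha_1$ lowers $r$ by at least one. So each part has at most $2^{r-1}\cdot2m$ terms.

If $\gamma_1\le\alpha_1/2$, then the diameter of $Q$ is at most $1.1\,\alpha_1$. So the convex hull of $Q$ is disjoint from that of $P_-$ or from that of $P_+$. The corresponding part has at most $2$ terms, and the other one has at most $2^r\cdot2m$ terms.
\end{proof}

\section{Total complexity under a lacunary normalization}\label{sec:total}

The greedy ordering depends on the support, and now one ordering has to serve all $2^p$ supports. We therefore bound $|\mathcal S_A|$ for an arbitrary ordering. We keep the notation of Section \ref{sec:tree}.

\begin{dfn}
For $j\in A$, let $\iota(A,j)$ be the number of sets $S\subseteq A\setminus\{j\}$, including the empty set, on which the function $k\mapsto|G^A_{jk}|$ is strictly increasing with respect to the ordering of the predictors.
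\end{dfn}

The number $\iota(A,j)$ does not depend on the response.

If two words of a family first differ at position $k$, we call their common prefix of length $k-1$ a \emph{branch point of level $k$} of the family. We first deal with vanishing partial correlations.

\begin{lem}\label{lem:zero}
If $k<j$ and $G_{jk}=0$, then $\mathcal F_j$ has at most $4n$ branch points of level $k$.
\end{lem}

\begin{proof}
Suppose that there are $q\ge1$ such branch points. By Lemma \ref{lem:fork}(b), each of them is a fork $\psi$, and it has an extension $\varphi\in\mathcal F_j$ with $t(\varphi)<t(\psi)$. Both times belong to $I(\psi)$, and the $q$ intervals $I(\psi)$ are disjoint. We obtain a strictly increasing sequence of $2q$ numbers, taken alternately from
$$
P=\Big\{\sum_{i<j}\pm\alpha_i\Big\},\quad \alpha_i=\frac{|G_{ji}|\omega_i}{|v_j|},\qquad\text{and}\qquad
Q=\Big\{\sum_{l<k}\pm\gamma_l\Big\},\quad \gamma_l=\frac{|G_{kl}|\omega_l}{|v_k|}.
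$$
Omit the zero terms. As $\eta\le\mu/10$, Lemma \ref{lem:lac}(a) shows that Lemma \ref{lem:alt} applies, with $m\le2n-1$.

Put $\rho=|v_j|/|v_k|$. If $1/2<\alpha_i/\gamma_l<2$, then
$$
\rho\mu/2<\omega_i/\omega_l<2\rho/\mu.
$$
By \eqref{eq:speed}, we have $\rho\le\eta/(1-\eta)<\mu/2$, so $i\ne l$. For two such pairs, the quotient considered in Lemma \ref{lem:lac}(b) lies between $\mu^2/4$ and $4/\mu^2$, and so the pairs coincide. Hence $r\le1$, and Lemma \ref{lem:alt} gives $2q\le8n$.
\end{proof}

\begin{lem}\label{lem:incr}
If $\mathcal F_j$ order-shatters $\{k<l\}$ and $G_{jk}\ne0$, then $|G_{jk}|<|G_{jl}|$.
\end{lem}

\begin{proof}
Put $g=|G_{jk}|$. The four words from the definition have a common prefix of length $k-1$. They form two pairs, which we label by their sign $\pm$ at position $k$. The words in each pair first differ at $l$. Let $\psi^\pm\in\mathcal F_l$ be the common prefixes of the pairs, and put $\Delta=|t(\psi^+)-t(\psi^-)|$.

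For both words $\varphi$ of the pair $\pm$, the number $v_jt(\varphi)=\ell_j(\varphi)$ is within $\eta\omega_k$ of $c\pm G_{jk}\omega_k$, where $c$ is the contribution of the first $k-1$ positions. By Lemma \ref{lem:fork}(b), $t(\psi^\pm)$ lies between the times of these two words. So the same estimate holds for $v_jt(\psi^\pm)$, and
$$
|v_j|\Delta\ge2(g-\eta)\omega_k.
$$
Since $\psi^+$ and $\psi^-$ first differ at $k$,
$$
|v_l|\Delta=|\ell_l(\psi^+)-\ell_l(\psi^-)|\le2(1-\mu+\eta)\omega_k.
$$
Divide these inequalities, and apply \eqref{eq:speed} to one of the pairs. We get
$$
\frac{g-\eta}{1-\mu+\eta}\le\frac{|v_j|}{|v_l|}\le\frac{|G_{jl}|+\eta}{1-\eta}.
$$
If $|G_{jl}|\le g$, this contradicts \eqref{eq:gap}.
\end{proof}

\begin{prop}\label{prop:support}
For every lacunary normalization, every response, and every nonempty $A$,
$$
|\mathcal S_A|\le1+4p^2\sum_{j\in A}\iota(A,j).
$$
\end{prop}

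\begin{proof}
Consider the tree of prefixes of $\mathcal F_j$. At each branch point whose level $k$ satisfies $G_{jk}=0$, cut one of the two outgoing edges. By Lemma \ref{lem:zero}, this divides $\mathcal F_j$ into at most $1+4n(n-1)\le4p^2$ subfamilies. Within a subfamily, two words can first differ only at a position $k$ with $G_{jk}\ne0$.

By Lemma \ref{lem:incr}, every set order-shattered by a subfamily is counted in $\iota(A,j)$. By Lemma \ref{lem:shatter}, the subfamily has at most $\iota(A,j)$ words. It remains to apply \eqref{eq:leaves}.
\end{proof}

\begin{thm}\label{thm:upper}
Let $K$ be positive definite, and let $w$ be a lacunary normalization associated with a uniformly random ordering of the predictors. Then
$$
\mathbb E\,\max_b\Seg(K,w,b)\le3p^3e^{\sqrt{2p}}\,2^p.
$$
In particular, there is a normalization under which the lasso solution has at most $3p^3e^{\sqrt{2p}}\,2^p$ segments for every response.
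\end{thm}

\begin{proof}
Sum the bound of Proposition \ref{prop:support} over the supports, and add the zero sign vector. This gives
$$
\max_b\Seg(K,w,b)\le2^p+4p^2\sum_A\sum_{j\in A}\iota(A,j).
$$
We now use the standard first moment count of increasing subsequences (see \cite{LP}). For given $A$ and $j$, a set $S$ with $m$ elements is counted in $\iota(A,j)$ with probability at most $1/m!$. There are $p\binom{p-1}m2^{p-1-m}$ triples $(j,S,A)$ with $|S|=m$. So the expectation of the double sum is at most
$$
p\,2^{p-1}\sum_{m\ge0}\frac{(p/2)^m}{(m!)^2}\le p\,2^{p-1}\Big(\sum_{m\ge0}\frac{(p/2)^{m/2}}{m!}\Big)^2=p\,2^{p-1}e^{\sqrt{2p}}.
$$
This proves the theorem.
\end{proof}

By Remark \ref{rem:bits} and Markov's inequality, for rational $K$ one can sample in polynomial time a normalization that satisfies twice this bound with probability at least $1/2$.

\section{Designs that resist every normalization}\label{sec:lower}

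We divide the predictors into nearly collinear blocks. Whatever the weights are, some block carries a fair share of their sum. We keep this block active. Near collinearity then amplifies its weight, so that it pushes the other coefficients in an almost fixed direction, and their own weights become negligible. It remains to make this direction bad.

\subsection{Lines that meet all complementary cones}

Let $M$ be a positive definite matrix indexed by a set $J$, and let $T\subseteq J$. We say that $r\in\mathbb R^J$ has \emph{type $T$}, with \emph{witness} $y\in\mathbb R^J$, if
$$
y_j>0,\ (r+My)_j=0\ \text{ for } j\in T,\qquad y_j=0,\ (r+My)_j>0\ \text{ for } j\notin T.
$$
The witness is given by $y_T=-(M_{TT})^{-1}r_T$. Hence the vectors of type $T$ form an open set.

The next lemma is a version of the doubling constructions of \cite{Mu, Fa, MY} that works for all principal submatrices at once.

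\begin{lem}\label{lem:fold}
For every finite set $U$ there are a positive definite matrix $M$ and a vector $d$, indexed by $U$, with the following property. For each $J\subseteq U$ there is $q^J\in\mathbb R^J$ such that the line $q^J+sd_J$, $s\in\mathbb R$, contains vectors of all $2^{|J|}$ types with respect to $M_{JJ}$.
\end{lem}

\begin{proof}
For empty $U$ there is nothing to prove. Given $M$ and $d$, add a new index $*$ and put
$$
M'=\begin{pmatrix}M&2d\\2d^T&L\end{pmatrix},\qquad d'=\begin{pmatrix}d\\L\end{pmatrix}.
$$
For large $L$, the matrix $M'$ is positive definite. Only the sets $J\cup\{*\}$, with $J\subseteq U$, need to be considered. By moving $q^J$ along its line, we may assume that each type $T\subseteq J$ occurs at some $s_T>0$, with a witness $y$. Take $L$ so large that
$$
u=s_T+2\langle d_J,y\rangle/L>0
$$
for all $J$ and $T$. Put $q^{J\cup\{*\}}=(q^J,0)$. At the parameter $s$, with the candidate witness $(y,y_*)$, the vector to be tested is
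$$
\Big(q^J+(s+2y_*)d_J+M_{JJ}\,y,\ \ L(s+y_*)+2\langle d_J,y\rangle\Big).
$$
The choice $y_*=0$, $s=s_T$ gives type $T$. The choice $y_*=u$, $s=s_T-2u$ gives type $T\cup\{*\}$.
\end{proof}

Multiplying $d$ by a small positive number does not change the lines. So we assume from now on that $M-dd^T$ is positive definite.

\subsection{The construction}

Partition $\{1,\dots,p\}$ into nonempty blocks $B_1,\dots,B_m$, with $m\ge2$. Choose an index $e_h$ in each $B_h$, and let $U$ be the set of the remaining $p-m$ indices. Take $M$ and $d$ from Lemma \ref{lem:fold}.

Let $f_1,\dots,f_m\in\mathbb R^p$ be vectors such that each is at distance $1$ from the span of the others. In the orthogonal complement of their span, choose vectors $u_j$, $j\in U$, with the Gram matrix $M-dd^T$. For a large number $R$, put
$$
a_{e_h}=Rf_h,\qquad a_j=Rf_h+d_j(f_1+\dots+f_m)+u_j\quad\text{for } j\in B_h\cap U.
$$
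These $p$ vectors are linearly independent. Let $H$ be their Gram matrix, and let $K=H^{-1}$.

For each $i$, put
$$
E_i=\{e_h:h\ne i\},\qquad J_i=U\setminus B_i,
$$
so that $B_i$, $E_i$, $J_i$ form a partition of the predictors. Let $q^i\in\mathbb R^p$ be the vector $q^{J_i}$, extended by zeros. For $x\in\mathbb R^p$ we write $x(B)=\sum_{k\in B}x_k$. For a vector $w$, let $w^i$ be obtained from $w$ by multiplying its coordinates in $E_i$ by $9/10$.

\begin{prop}\label{prop:drive}
For every sufficiently large $R$ there is $c\in(0,1]$ with the following property. Suppose that
\begin{itemize}
\item[(i)] $w$ has positive coordinates with sum $1$, and $w(B_i)\ge1/(2m)$;
\item[(ii)] $\xi\in\mathbb R^p$ satisfies $\xi_j\ge1$ on $B_i$ and $\xi_j=0$ elsewhere;
\item[(iii)] $\lambda_0\in\{1/2,1\}$ and $\delta=c\min_jw_j$.
\end{itemize}
Then the vector $b=K\hat\beta$, where
$$
\hat\beta=\lambda_0Hw^i+\xi+\delta q^i,
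$$
satisfies $\Seg(K,w,b)\ge2^{|J_i|}$.
\end{prop}

\begin{proof}
Write $E=E_i$, $J=J_i$, and $\theta=w(B_i)$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $a_e$, $e\in E$. Then $\Pi f_i$ is a unit vector, and the vectors $n_j=d_j\Pi f_i+u_j$, $j\in U$, have the Gram matrix $M$. For $x\in\mathbb R^p$,
$$
\Pi\sum_kx_ka_k=R\,x(B_i)\,\Pi f_i+\sum_{k\in U}x_kn_k.
$$
Write this vector as $\sum_k\bar x_ka_k$. The map $x\mapsto\bar x$ is linear, and it changes only the coordinates in $E$. Since $\Pi a_e=0$ for $e\in E$ and $\Pi a_j=n_j$ for $j\in J$, we have
\begin{equation}\label{eq:bar}
(H\bar x)_E=0,\qquad (H\bar x)_J=R\,x(B_i)\,d_J+(Mx_U)_J.
\end{equation}

For each $T\subseteq J$, fix $s_T$ such that $q^J+s_Td_J$ has type $T$. These numbers do not depend on $R$ or $w$. Put $\kappa=s_T/(R\theta)$. Then $|\kappa|\le2m|s_T|/R$. Hence, for large $R$ and uniformly in $w$, the vector
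$$
r=q^J+s_Td_J+\kappa(Mw_U)_J
$$
also has type $T$. Let $y$ be its witness, extended by zeros to $\mathbb R^p$. Put
$$
x=y+\kappa w,\qquad\lambda=\lambda_0-\delta\kappa,\qquad z=\lambda_0w^i-\delta\bar x,
$$
and
$$
\beta=\hat\beta-Hz=\xi+\delta(q^i+H\bar x).
$$
Note that $R\,x(B_i)=s_T$. Using \eqref{eq:bar}, we find
$$
\begin{array}{lll}
\text{on } B_i:\quad&\beta=\xi+O(\delta),&z=\lambda w;\\[1mm]
\text{on } J:&\beta=\delta(r+M_{JJ}\,y_J),\quad&z=\lambda w-\delta y;\\[1mm]
\text{on } E:&\beta=0,&z=\frac9{10}\lambda w+O(\delta).
\end{array}
$$
For fixed $R$, the constants in $O(\delta)$ and the vector $y$ are bounded independently of $w$ and $\xi$.

Take $c$ small enough. Then $\lambda\ge1/4$. On $B_i\cup(J\setminus T)$ we have $\beta_j>0$ and $z_j=\lambda w_j$. On $E\cup T$ we have $\beta_j=0$ and $|z_j|<\lambda w_j$. By \eqref{eq:kkt}, $\beta$ is the lasso solution, and its sign vector persists on an interval. Different sets $T$ give different sign vectors.
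\end{proof}

\begin{thm}\label{thm:lower}
For every $p$ there is a positive definite $p\times p$ matrix $K$ with the following property. For every normalization there is a response whose lasso solution has at least $2^{\,p-2\sqrt p-1}$ segments.
\end{thm}

\begin{proof}
The case $p=1$ is trivial. For $p\ge2$, take $m=\lceil\sqrt p\rceil$ blocks, each of size at most $m$, and orthonormal vectors $f_h$. Scale $w$ to have sum $1$. Some block satisfies $w(B_i)\ge1/m$. Apply Proposition \ref{prop:drive} to it, and note that
$$
|J_i|=p-|B_i|-(m-1)\ge p-2m+1\ge p-2\sqrt p-1.\qedhere
$$
\end{proof}

Theorems \ref{thm:orth}, \ref{thm:upper}, \ref{thm:lower} and Proposition \ref{prop:orthlow} prove \eqref{eq:main}. In particular, we get the following.

\begin{cor}
We have $\log_2\Seg_*(p)=p+O(\sqrt p)$ and $\Orth_*(p)=\Theta(p)$.
\end{cor}

\begin{remark}
The property in Theorem \ref{thm:lower} is unchanged when the predictors are rescaled, so $K$ may be taken to be a correlation matrix. Also, the solutions constructed above are nonnegative. Hence they solve the linear complementarity problem
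$$
\beta\ge0,\qquad K\beta-b+\lambda w\ge0,\qquad\langle\beta,K\beta-b+\lambda w\rangle=0.
$$
So, for this one positive definite matrix, every positive covering vector $w$ has a right-hand side whose Lemke path passes through at least $2^{p-2\sqrt p-1}$ of the $2^p$ possible supports.
\end{remark}

\subsection{Normalizations that depend on the response}

Adaptive versions of the lasso \cite{Zou, ZZ} compute the weights from the response, for example as $w_j=(|\hat\beta_j|+\epsilon)^{-\gamma}$ with $\epsilon,\gamma>0$. No rule of this kind avoids exponential complexity.

\begin{thm}\label{thm:cont}
For every $p\ge2$ there is a design $X$ with $p$ linearly independent predictors and the following property. Let $Y\mapsto W(Y)\in(0,\infty)^p$ be any continuous function. Then there is a response $Y$ for which the lasso solution with the weights $W(Y)$ has at least $2^{\lfloor p/2\rfloor-1}$ segments.
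\end{thm}

\begin{proof}
We use the construction with two blocks, of sizes $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$. Let $f_1,f_2$ have length $2/\sqrt3$ and form the angle $2\pi/3$. Then each is at distance $1$ from the line spanned by the other. Take any $X$ with $X^TX=K$.

Let $\Sigma$ be the closed simplex of nonnegative vectors $w$ with sum $1$. We first choose a bad response continuously on $\Sigma$. With $\delta=c\min_jw_j\in[0,1]$, put
$$
x=\tfrac12w^2-w^1,\qquad h=Hx+\delta(q^2-q^1),
$$
where the superscripts refer to the blocks, as in Proposition \ref{prop:drive}. Suppose that $w(B_1)=1/4$. Then
$$
x(B_1)=-\frac18-\frac{w_{e_1}}{20},\qquad x(B_2)=-\frac38+\frac{w_{e_2}}{10},
$$
and therefore
$$
x(B_1)-\tfrac12x(B_2)\ge\frac1{80},\qquad x(B_2)-\tfrac12x(B_1)\le-\frac15.
$$
For $j\in B_1$ and $j\in B_2$ respectively, $h_j$ equals $\frac43R^2$ times the left-hand side of the first or the second inequality, up to an error $O(R)$ that is uniform in $w$ and $\delta\in[0,1]$. We fix $R$ so large that
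\begin{equation}\label{eq:glue}
h_j\ge1\ \text{ on } B_1,\qquad h_j\le-1\ \text{ on } B_2,\qquad\text{whenever } w(B_1)=1/4,
\end{equation}
and then take $c$ from Proposition \ref{prop:drive}.

For any $w\in\Sigma$, let $\xi^1_j=\max(h_j,1)$ on $B_1$ and $\xi^2_j=\max(-h_j,1)$ on $B_2$, with all other coordinates equal to zero. Define
$$
\hat\beta(w)=\begin{cases}
Hw^1+\xi^1+\delta q^1,&\text{if } w(B_1)\ge1/4,\\[1mm]
\frac12Hw^2+\xi^2+\delta q^2,&\text{if } w(B_1)\le1/4.
\end{cases}
$$
If $w(B_1)=1/4$, then $\xi^1-\xi^2=h$ by \eqref{eq:glue}, and the two formulas agree. So $Y(w)=X\hat\beta(w)$ is continuous on $\Sigma$. For $w$ in the interior of $\Sigma$, Proposition \ref{prop:drive} applies with $i=1$ or $i=2$. It shows that the solution with the weights $w$ and the response $Y(w)$ has at least $2^{\lfloor p/2\rfloor-1}$ segments.

The map
$$
w\longmapsto\frac{W(Y(w))}{\|W(Y(w))\|_1}
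$$
is continuous, and it takes $\Sigma$ into its interior. By Brouwer's theorem it has a fixed point $w^*$, which is therefore interior. For the response $Y(w^*)$, the rule chooses weights proportional to $w^*$. This proves the theorem.
\end{proof}

We end with some questions that remain open.

\begin{itemize}
\item[(Q1)] What are the sign and the order of growth of $\log_2\Seg_*(p)-p$?
\item[(Q2)] What is the exact value of $\Orth_*(p)$?
\item[(Q3)] For normalizations that depend continuously on the response, Theorems \ref{thm:upper} and \ref{thm:cont} place the base of the exponential between $\sqrt2$ and $2$. What is its value?
\end{itemize}

\end{document}
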